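# Bounding the Collision Distance of a Linear Layer with a Single Row

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Cullina measure the robustness of a wide feature extractor by composing it with a Gaussian matrix and asking how far two inputs must move before their outputs collide. Their main theoretical result is a two-sided concentration inequality for this distance when the feature extractor is linear. Its proof controls every entry of a random Gram matrix. We give a short, self-contained proof in which no Gram matrix appears. After a rotation, only one row of the composed map distinguishes the two inputs, and the squared distance becomes a ratio of two scalars. Each tail then follows from one application of Markov's inequality. We recover the inequality with its stated constants and failure probability. The same argument removes one of its hypotheses and reduces the error terms in its denominators.

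## 1 Introduction

If an adversary can move two examples from different classes to points with identical features, then no classifier built on those features handles both correctly. Bhagoji et al. (2023) used the smallest budget allowing such a collision to measure the robustness of a feature extractor. This distance cannot distinguish one injective feature extractor from another, so it says little about wide layers.

Wang & Cullina (2026) addressed this by appending a Gaussian linear map with $m$ outputs. The distance is then random, and one wants to know that a single sample is representative. Their Proposition 2, the formal version of their Proposition 1, establishes this for a linear layer $L$. Their argument shows that an $m\times m$ Gram matrix is close to a multiple of the identity in all directions at once.

The distance between a fixed pair of examples involves only one of those directions. In this paper, we rotate that direction onto a coordinate axis and compute the distance exactly.

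**Contributions.** We prove the full Wang–Cullina inequality from a rotation, a second moment calculation, and a one-dimensional Gaussian integral. No concentration inequality or random matrix theorem is assumed. The proof gives a stronger bound, in which the Schatten 4-norm and the hypothesis involving it are absent.

## 2 Related Work

**Robustness of Feature Extractors.** The collision distance and its expression as a projection for linear maps are due to Bhagoji et al. (2023). The concentration inequality is due to Wang & Cullina (2026), whose proof is the only earlier one we know. Section 3.2 reviews it.

**Gaussian Sketches.** The same random projection is studied in numerical linear algebra. Dereziński et al. (2020) and Dereziński & Rebrova (2022) estimate its expectation using rank-one updates and the Hanson–Wright inequality. The squared distance from one row to the span of the others is a denominator in their formulas, as it is in ours. We rotate first, so that a single such term accounts for the whole distance, and we obtain tail bounds. Wang & Townsend (2026) derive the exact law of the largest principal angle between a Gaussian sketch and a dominant singular subspace using hypergeometric functions. Our direction $x-x'$ need not be a singular vector.

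**Elementary Gaussian Techniques.** The individual tools below are classical. Rotating a Gaussian matrix according to one of its own columns is familiar from Bartlett's decomposition and Hotelling's $T^2$ statistic (see Wijsman, 1957). Clearing the denominator of a ratio before applying a single Chernoff bound is the method of Dasgupta & Gupta (2003), who treat the case $L=I$. Proposition 4 is a coarse form of standard estimates for Gaussian quadratic forms (Laurent & Massart, 2000; Hsu et al., 2012). Our contribution is to combine these for arbitrary $L$, using the fact that crude bounds on the conditional mean of the denominator are enough.

## 3 Framework

Let $f(x)=ALx$, where $L\in\mathbb R^{n_1\times n_0}$ is fixed and $A\in\mathbb R^{m\times n_1}$ has i.i.d. standard Gaussian entries. Vector norms are Euclidean. We write $\|L\|$, $\|L\|_F$ and $\|L\|_4$ for the operator, Frobenius and Schatten 4-norms, and set
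$$r=\frac{\|L\|_F^2}{\|L\|^2},\qquad r_4=\frac{\|L\|_4^4}{\|L\|^4}.$$
Thus $r$ is the usual stable rank, and $r_4\le r$.

### 3.1 The Distance as a Projection

The collision distance is
$$d_f(x,x')=\inf_{f(\tilde x)=f(\tilde x')}\max\big(\|\tilde x-x\|,\|\tilde x'-x'\|\big).$$
Let $v=(x-x')/2$, and let $P$ be the orthogonal projection onto the row space of $AL$. Then
$$d_f(x,x')=\|Pv\|.\tag{1}$$
Indeed, a collision means $P\tilde x=P\tilde x'$. This gives $2Pv=P(x-\tilde x)+P(\tilde x'-x')$, so one of the two perturbations has norm at least $\|Pv\|$. The colliding pair $x-Pv$, $x'+Pv$ attains this value.

If $Lv=0$, the distance is zero. We assume from now on that $Lv\ne0$ and study the ratio
$$R=d_f(x,x')^2\Big/\frac{m\|L(x-x')\|^2}{4\|L\|_F^2}=\frac{\|L\|_F^2\,\|Pv\|^2}{m\|Lv\|^2}.$$

### 3.2 The Previous Approach to Concentration

With $H=AL$, Wang and Cullina use Lagrangian duality to obtain
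$$\frac{\|Hv\|^2}{\lambda_{\max}(HH^T)}\le d_f(x,x')^2\le\frac{\|Hv\|^2}{\lambda_{\min}(HH^T)}.$$
They prove tail bounds for weighted sums of Gaussian squares, and separate ones for weighted sums of Gaussian products. They then take a union bound over the $m^2$ entries of $HH^T$, convert the entrywise estimate into an eigenvalue estimate, and combine it with tail bounds for the numerator.

One could shorten this route by quoting a theorem on extreme singular values. That moves the work into a net argument or a Gaussian comparison inequality (see Vershynin, 2018). The standard theorem of this kind does yield qualitative concentration for $1\ll m\ll r$. However, its relative error is of order $\sqrt{m/r}$, which can exceed the corresponding term in the Wang–Cullina inequality. The proof below needs no estimate of random eigenvalues.

## 4 Concentration from a Single Row

**Proposition 1** (Informal version)**.** *When $m$ is small compared with $r$, the ratio $R$ is typically $1+O(1/\sqrt m+m/r)$.*

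Appendix A contains the exact statements and complete proofs. The idea is to rotate the rows of $AL$ until all but the first are orthogonal to $v$. If $Y$ is the component of the first row orthogonal to the other rows, then $Pv$ is the projection of $v$ onto the single vector $Y$. Conditionally, $Y$ is Gaussian, and its second moment is easy to bound.

**The identity layer.** For $L=I$, the Wang–Cullina bound gives concentration when $1\ll m\ll\sqrt{n_0}$, whereas Proposition 3 covers $1\ll m\ll n_0$. For the MNIST dimensions $n_0=784$ and $m=10$, the denominator of their upper bound is negative. Both denominators in Proposition 3 are within $4\%$ of one.

**The term $m/r$ is needed.** Fix $r>1$, and take $v=e_1$ and $L=\operatorname{diag}(1,\sigma I_n)$ with $n\sigma^2=r-1$. Write $A=(g\ \ B)$ and $X=\|g\|^2$. As $n\to\infty$, the law of large numbers gives $\sigma^2BB^T\to(r-1)I$, so
$$\|Pv\|^2=g^T(gg^T+\sigma^2BB^T)^{-1}g\longrightarrow\frac{X}{X+r-1}.$$
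If we then let $m\to\infty$ with $m/r\to c>0$, the ratio $R$ tends in probability to $1/(1+c)$.

## 5 Conclusion and Limitations

For linear layers, concentration of the collision distance reduces to a calculation with one Gaussian vector. The reduction depends on linearity, the $\ell_2$ metric, and rotation invariance of $A$. Like the original inequality, it gives no guarantee for nonlinear layers or $\ell_\infty$ adversaries.

## References

A. N. Bhagoji, D. Cullina, and B. Y. Zhao. A theoretical perspective on the robustness of feature extractors. In *The Second Workshop on New Frontiers in Adversarial Machine Learning*, 2023.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22:60–65, 2003.

M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

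M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

C. Wang and A. Townsend. Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191, 2026.

Y. Wang and D. Cullina. Evaluating the adversarial robustness of CNNs layer by layer. *Transactions on Machine Learning Research*, 2026.

R. A. Wijsman. Random orthogonal transformations and their use in some classical distribution problems in multivariate analysis. *Annals of Mathematical Statistics*, 28(2):415–423, 1957.

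## A Analysis of the collision distance

**Proposition 2** (Wang & Cullina, 2026, Proposition 2)**.** *Let $\epsilon<1$ satisfy $\epsilon\ge2\max(e^{-m/4},m^2e^{-r_4})$, and put*
$$\eta=\frac{4m\|L\|_4^2}{\|L\|_F^2}\sqrt{\log(m^2/\epsilon)}.$$
*With probability at least $1-\epsilon$,*
$$\frac{1-\frac{2}{\sqrt m}\sqrt{\log(2/\epsilon)}}{1+\eta}\ \le\ R\ \le\ \frac{1+\frac{4}{\sqrt m}\sqrt{\log(2/\epsilon)}}{1-\eta}.$$

The upper bound is read as $+\infty$ when $\eta\ge1$. This convention is implicit in the original and is necessary, since $R\ge0$. We will not use the hypothesis involving $r_4$.

*Proof.* Apply Proposition 3 below with $s=\sqrt{\log(2/\epsilon)/m}$, so that each tail has probability at most $\epsilon/2$. The inequalities $2e^{-m/4}\le\epsilon<1$ give $s\le\frac12$ and $m>2$, hence $\log(m^2/\epsilon)>1$. Since $\|L\|_4\ge\|L\|$, we have $\eta\ge4m/r$. Therefore $1+2m/r\le1+\eta$, and if $\eta<1$ then $1-3m/r\ge1-\eta>0$. □

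**Proposition 3.** *For $0<s\le\frac12$,*
$$\Pr\left[R<\frac{1-2s}{1+2m/r}\right]\le e^{-ms^2}.$$
*If $r>3m$, then also*
$$\Pr\left[R>\frac{1+4s}{1-3m/r}\right]\le e^{-ms^2}.$$

*Proof.* **Reduction to one row.** Scaling $L$ or $v$ does not change $R$, and an orthogonal change of coordinates in $\mathbb R^{n_1}$ does not change the law of $A$. So assume $\|L\|=1$ and $Lv=e_1$. Then $\|L\|_F^2=r$.

Let $X\sim\chi^2_m$ be the squared norm of the first column of $A$. Multiply $A$ on the left by an orthogonal matrix, depending only on that column, which sends the column to $(\sqrt X,0,\dots,0)^T$. This leaves $P$ unchanged. The other columns still have i.i.d. standard Gaussian entries and are independent of $X$.

Call the new rows $a_1,\dots,a_m$. The rows $L^Ta_i$ of $AL$ satisfy
$$\langle L^Ta_i,v\rangle=\langle a_i,e_1\rangle=\begin{cases}\sqrt X&i=1,\\0&i>1.\end{cases}$$
Let $S=\operatorname{span}(L^Ta_2,\dots,L^Ta_m)$, let $Q$ be the orthogonal projection onto $S^\perp$, and put $Y=QL^Ta_1$. Since $v\perp S$, we have $\langle Y,v\rangle=\sqrt X$, which is almost surely positive. The row space is the orthogonal sum $S\oplus\mathbb RY$, so
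$$\|Pv\|^2=\frac{X}{\|Y\|^2},\qquad R=\frac{rX}{m\|Y\|^2}.\tag{2}$$

**Second moment.** Write $E'$ for expectation conditional on $X,a_2,\dots,a_m$. Under this conditioning, $Q$ is fixed and $a_1\sim N(\sqrt Xe_1,\,I-e_1e_1^T)$. Since $\|QL^T\|\le1$, the vector $Y$ is conditionally Gaussian with covariance at most $I$, and
$$E'\|Y\|^2=\|QL^T\|_F^2+(X-1)\|QL^Te_1\|^2.$$
The first term equals $r-\|(I-Q)L^T\|_F^2$. It lies in $[r-m+1,\,r]$, because $(I-Q)L^T$ has rank at most $m-1$ and operator norm at most one. The second term lies in $[-1,X]$. Hence
$$r-m\le E'\|Y\|^2\le r+X.\tag{3}$$

For both tails we use $\Pr[Z>0]\le Ee^Z$, and $Ee^{\theta X}=(1-2\theta)^{-m/2}$ for $\theta<\frac12$.

**Lower tail.** The event is empty if $s=\frac12$, so let $s<\frac12$. Put
$$\alpha=1-2s,\qquad p=\frac{m}{r+m},\qquad\lambda=s\alpha p.$$
By (2), the event is $\lambda\|Y\|^2>s(1+p)X$. The numbers $2s,\alpha,p$ all lie in $(0,1)$, so $1-2\lambda\ge\max(1-p,\alpha)$. Proposition 4 below and (3) give
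$$\log E'e^{\lambda\|Y\|^2}\le\frac{\lambda(r+X)}{1-2\lambda}\le\frac{\lambda r}{1-p}+\frac{\lambda X}{\alpha}=s\alpha m+spX.$$
The probability of the event is therefore at most
$$e^{s\alpha m}\,Ee^{-sX}=e^{m(s-2s^2)}(1+2s)^{-m/2}\le e^{-ms^2},$$
using $\log(1+2s)\ge2s-2s^2$.

**Upper tail.** Now put
$$\beta=1+4s,\qquad\lambda=\frac{s\beta m}{2(r-3m)}.$$
By (2), the event is $sX/2>\lambda\|Y\|^2$. Since $s\beta\le2$, we have $1+2\lambda\le(r-m)/(r-3m)$. Proposition 4 and (3) give
$$\log E'e^{-\lambda\|Y\|^2}\le-\frac{\lambda(r-m)}{1+2\lambda}\le-\frac{s\beta m}{2}.$$
The probability of the event is therefore at most
$$e^{-s\beta m/2}\,Ee^{sX/2}=e^{-m(s+4s^2)/2}(1-s)^{-m/2}\le e^{-ms^2},$$
using $-\log(1-s)\le s/(1-s)\le s+2s^2$ for $s\le\frac12$. □

**Proposition 4** (Exponential moment of a squared Gaussian norm)**.** *Let $Y$ be a Gaussian vector with any mean and with covariance at most $I$. For every real $\theta<\frac12$,*
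$$\log Ee^{\theta\|Y\|^2}\le\frac{\theta}{1-2\theta}\,E\|Y\|^2.$$

*Proof.* In an orthonormal eigenbasis of the covariance, the coordinates of $Y$ are independent and both sides are sums over coordinates. So take $Y\sim N(b,\tau)$ with variance $0\le\tau\le1$. Completing the square gives
$$\log Ee^{\theta Y^2}=\frac12\log\frac1{1-2\theta\tau}+\frac{\theta b^2}{1-2\theta\tau}\le\frac{\theta(\tau+b^2)}{1-2\theta\tau}\le\frac{\theta(\tau+b^2)}{1-2\theta}.$$
The first inequality is $\log y\le y-1$. The second holds for either sign of $\theta$, because the derivative of $\theta/(1-2\theta\tau)$ in $\tau$ is $2\theta^2/(1-2\theta\tau)^2\ge0$. □
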